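\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dist}{\mathrm{dist}}

\title{Distance Encoding at Optimal Depth:\\ Larger Node Sets Need Fewer Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance encoding (DE) lets a graph neural network distinguish node sets in regular graphs, where plain message passing fails. Li, Wang, Wang and Leskovec showed that $(\frac12+\epsilon)\log_{r-1}n$ layers separate two sets of $p$ nodes in independent random $r$-regular graphs with probability $1-o(n^{-1})$, provided that $3\le r<(2\log n)^{1/2}$. We determine the depth that this task requires with shortest-path encoding, for every fixed $p$ and every degree $3\le r\le n/2$. For $p\ge2$, the optimal leading constant is $\frac1{2p(p-1)}$ in place of $\frac12$. For $p=1$, the optimal depth is $\frac12\log_{r-1}(n\log n)+O(1)$, and we locate it within two consecutive integers once $r$ exceeds an absolute constant. A depth of the same form gives distinct representations to all nodes of one graph. We prove both the upper and the lower bounds, working directly with uniformly random simple graphs.
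\end{abstract}

\section{Introduction}

Node classification, link prediction and triangle prediction all need a representation of a small set of nodes. Message-passing graph neural networks (GNNs) are no stronger than the 1-Weisfeiler--Lehman test~\cite{xu,morris}, so on a regular graph without attributes they treat all sets of one size alike. Li et al.~\cite{li} addressed this with DE-GNN, which gives each node its distances to the target set as an input feature.

Their main theorem concerns sets of size $p$ in two independent random $r$-regular graphs on $n$ nodes. For $3\le r<(2\log n)^{1/2}$, it bounds the failure probability by $o(n^{-1})$ at depth $\lceil(\frac12+\epsilon)\log_{r-1}n\rceil$. Later guarantees for related architectures keep both the constant $\frac12+\epsilon$ and the restriction $r=O(\sqrt{\log n})$~\cite{nested,khop,topo}. Li et al.\ observed larger empirical gains for larger sets and asked how the failure probability depends on $p$.

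We show that the dependence is strong. For $p\ge2$ and $r=n^{o(1)}$, the failure probability at depth $L$ is $(r-1)^{-2p(p-1)L}$ up to a factor $(r\log n)^{O(1)}$, until it has dropped polynomially below $1/n$. The optimal leading constant in the depth is therefore $\frac14$ for pairs and $\frac1{12}$ for triples.

We also extend the guarantee to all $3\le r\le n/2$, reduce the failure probability to $o(n^{-5})$, and replace the term $\epsilon\log_{r-1}n$ by the second-order term that is optimal for single nodes. For fixed $r$, Mossel and Sun~\cite{ms} obtained this term for the full isomorphism type of a neighborhood. Our result shows that message passing attains it too, uniformly in the degree. Section~\ref{sec:related} gives a fuller comparison. All proofs are in the appendix.

\section{Preliminaries}

\subsection{DE-GNN with Shortest-Path Distances}

Graphs are simple, have node set $V=[n]$, and carry no attributes. We write $\dist$ for the shortest-path distance (SPD), with values in $\{0,1,\dots,\infty\}$.

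\begin{definition}[\cite{li}]
Given a target set $S\subset V$ of size $p$, an $L$-layer \emph{DE-GNN} with SPD computes
\[
h_x^{(0)}=\mathrm{AGG}(\{\dist(x,s)\}_{s\in S}),\qquad
h_x^{(l+1)}=f_1\big(h_x^{(l)},\mathrm{AGG}(\{f_2(h_y^{(l)})\}_{y\sim x})\big),
\]
and outputs $\mathrm{AGG}(\{h_s^{(L)}\}_{s\in S})$. Each AGG acts on a multiset. The network is \emph{proper} if all these maps are injective.
\end{definition}

The \emph{unfolding} of depth $L$ at $s$ is the tree of walks of length at most $L$ from $s$, in which a walk ending at $x$ is labeled by the multiset $\{\dist(x,t)\}_{t\in S}$. Let $\Gamma_L(S,G)$ be the multiset of isomorphism types of the unfoldings at the nodes of $S$. By induction on $L$, the output of any DE-GNN with SPD is a function of $\Gamma_L$, and the output of a proper one determines $\Gamma_L$. Proper networks exist~\cite{xu,li}, so we study $\Gamma_L$ itself.

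\subsection{The Failure Probability}

\begin{definition}
Let $G,G'$ be independent uniform $r$-regular graphs on $V$, and let $S,S'$ be fixed sets of size $p$. The \emph{failure probability} is
\[
\Err_p(L)=\PP\big(\Gamma_L(S,G)=\Gamma_L(S',G')\big).
\]
\end{definition}

It does not depend on $S,S'$ and is non-increasing in $L$. Throughout, $rn$ is even, $n$ is large, and
\[
d=r-1,\qquad \ell=\frac{\log n}{\log r},\qquad \Delta=r\log n,\qquad q=p(p-1).
\]
Estimates are uniform in $r$ and $L$. Constants may depend on $p$ and on the parameter $K$ below. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

\section{The Depth of DE-GNN and Its Power}

\subsection{The Expressive Power of DE-GNN}

Our first theorem covers all set sizes and all degrees up to $n/2$.

\begin{theorem}\label{thm:all}
Fix $p\ge1$ and $K>0$. There is a constant $C$ such that, if $3\le r\le n/2$, $r>K$ and
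\begin{equation}\label{eq:depth}
(r-1)^{2L-3}\ge Cn\,\frac{\log n}{\log r},
\end{equation}
then the following hold for a uniform $r$-regular graph $G$.
\begin{itemize}
\item[(a)] $\Err_p(L)=o(n^{-2K})$.
\item[(b)] $\max_\tau\PP(\Gamma_L(S,G)=\tau)=o(n^{-K})$ for every set $S$ of size $p$.
\item[(c)] $\PP(\Gamma_L(\{u\},G)=\Gamma_L(\{v\},G))=o(n^{-K})$ for all nodes $u\ne v$.
\end{itemize}
\end{theorem}

The value $K=5/2$ is allowed for every $r\ge 3$ and gives $\Err_p(L)=o(n^{-5})$. Union bounds in (c) and (b) then give the following statement about entire graphs.

\begin{corollary}\label{cor:nodes}
Let $3\le r\le n/2$ and let \eqref{eq:depth} hold with a large absolute constant $C$. With probability $1-o(n^{-1/2})$, the $n$ representations $\Gamma_L(\{u\},G)$ are pairwise distinct. For any fixed $n$-node graph, its multiset of node representations differs from that of $G$ with probability $1-o(n^{-3/2})$. In particular, three layers suffice when $r-1\ge(3Cn)^{1/3}$.
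\end{corollary}

For $p\ge2$, fewer layers are enough. The distance from a node near $s\in S$ to another target $t\in S$ depends on edges far outside the part of the graph visited by message passing. These distances serve as random labels unless $s$ and $t$ are unusually close. To defeat the network, all $\binom p2$ pairs must be close in both graphs.

\begin{theorem}\label{thm:sets}
Fix $p\ge2$. There is a constant $C'$ such that, if $3\le r\le n/2$ and $d^{2qL}\le n^{1+1/q}$, then
\[
\Err_p(L)\le(r\log n)^{C'}\,(r-1)^{-2p(p-1)L}.
\]
\end{theorem}

\begin{remark}
Both theorems also hold for a proper network with any encoding from which SPD can be recovered.
\end{remark}

\subsection{The Limitation of DE-GNN}

We next give matching lower bounds for SPD.

\begin{theorem}\label{thm:lower}
Let $r\ge3$.
\begin{itemize}
\item[(a)] If $d^{2L-1}\le n\log n$, then $\Err_1(L)\ge\exp(-C_0d^{2L-1}/n)$ for an absolute constant $C_0\ge1$.
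\item[(b)] For $p\ge2$ there is a constant $C''$ such that, if $r\le n^{1/(20p)}$ and $d^{2qL}\le n^{1+1/q}$, then
\[
\Err_p(L)\ge(r\log n)^{-C''}\,(r-1)^{-2p(p-1)L}.
\]
\item[(c)] If $r=3$, then $\Err_1(L)=\Omega(n^{-6})$ for every $L$.
\end{itemize}
\end{theorem}

For $r=3$, Theorem~\ref{thm:all}(a) attains every exponent below $6$, and part (c) rules out any exponent above $6$. Combining the three theorems gives the optimal depth.

\begin{corollary}\label{cor:depth}
Let $\frac1{n\log n}\le\delta_n\le\frac1n$, and let $L_p^*$ be the least $L$ with $\Err_p(L)\le\delta_n$. Uniformly over $3\le r\le n/2$,
\[
L_1^*=\frac{\log n+\log\log n}{2\log(r-1)}+O(1),\qquad
L_p^*=\frac{\log n+O(\log\log n)}{2p(p-1)\log(r-1)}+O(1)\quad(p\ge2).
\]
If $r$ exceeds an absolute constant, then $L_1^*\in\{L_0,L_0+1\}$, where $L_0$ is the least integer with $d^{2L_0-1}>n\log n/(2C_0)$.
\end{corollary}

\begin{remark}
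The gap is wider if we only ask for failure probability $o(1)$. For $p\ge2$, Theorems~\ref{thm:all} and~\ref{thm:sets} show that $O(1+\log_{d}\log n)$ layers suffice. For $p=1$, Theorem~\ref{thm:lower}(a) still requires more than $\frac12\log_dn$ layers.
\end{remark}

\section{Related Work}\label{sec:related}

The radius $(\frac12+\epsilon)\log_{r-1}n$ goes back to Bollob\'as~\cite{bol}, who separated the nodes of a sparse random regular graph by their distance sequences. Li et al.~\cite{li} proved the corresponding bound for DE-GNN. Their argument was adapted to nested GNNs~\cite{nested}, multi-hop GNNs~\cite{khop} and topological features~\cite{topo}. These proofs use counts taken over whole distance layers. We also use the positions in the unfolding at which the counted edges occur.

For fixed $r$, Mossel and Sun~\cite{ms} showed that the radius needed to reconstruct a random regular graph from its rooted neighborhoods is $\frac{\log n+\log\log n}{2\log(r-1)}+O(1)$. The form of $L_1^*$ is due to them, and for fixed $r$ we claim no novelty for the obstruction in Theorem~\ref{thm:lower}(a). Their upper bound uses the full neighborhood, which a DE-GNN does not see. Since the induced ball of radius $L-1$ determines $\Gamma_L$ for a single node of an $r$-regular graph, Corollary~\ref{cor:nodes} gives uniqueness of neighborhoods at their radius through a weaker invariant and for all $r\le n/2$.

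Isaev et al.~\cite{isaev} recently proved that, for $r_0\le r\le n/2$ with $r_0$ a large constant, color refinement turns every non-trivial coloring into a discrete one within $2\,\mathrm{diam}(G)+3$ rounds, with probability $1-o(1)$. That conclusion is about arbitrary colorings and does not follow from ours. Its round bound has four times the leading term of $L_1^*$, and it excludes small degrees. Distances to a growing number of anchors are studied in~\cite{mz,anchors}. We know of no earlier result in which the depth constant decreases with a fixed set size $p$.

Several of our tools are borrowed. Lemma~\ref{lem:expose} is a standard switching estimate in the manner of McKay~\cite{mckay}. Resampling the boundary edges of a ball is used by Bauerschmidt, Huang and Yau~\cite{bhy}. Switchings are a source of anti-concentration in~\cite{cook,isaev}, and the reshuffling of two neighborhoods in our dense case follows Cook~\cite{cook}.

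\section{Conclusion and Discussion}

With SPD, the optimal depth has leading constant $\frac12$ for single nodes and $\frac1{2p(p-1)}$ for sets of size $p\ge2$. This answers the question of Li et al.\ about the role of $p$ at the failure level of their theorem. The saving uses long, untruncated distances, so it does not apply to implementations that cap SPD at a small constant. We have run no experiments. The lower bounds concern two independent graphs, SPD and one-hop aggregation. The optimal depth for the full list of landing probabilities, and for $r$ close to $n$, is not determined here.

\newpage
\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Exposing a Random Regular Graph}

Give each node $r$ numbered \emph{stubs}. A perfect matching of the stubs is a \emph{simple pairing} if it creates no loop or repeated edge. Every $r$-regular graph arises from $(r!)^n$ simple pairings, so we may generate $G$ from a uniform simple pairing. A stub is \emph{free} if its partner has not been revealed.

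\begin{lemma}\label{lem:expose}
Let $H$ be a subset of a simple pairing, with $\varepsilon=r/n+|H|/(rn)=o(1)$. Let $\sigma,\sigma'$ be free stubs at distinct nodes $x,y$ that are not adjacent in $H$. Given that the pairing contains $H$, it contains $\sigma\sigma'$ with probability $(1+O(\varepsilon))/(rn)$.
\end{lemma}

\begin{proof}
Take a simple pairing containing $H$ and $\sigma\sigma'$. Choose an ordered pair $\gamma\gamma'$ of it, outside $H$, with $\gamma$ outside the closed neighborhood of $x$ and $\gamma'$ outside that of $y$. There are at least $rn-2|H|-2r(r+1)$ choices. Replacing $\sigma\sigma',\gamma\gamma'$ by $\sigma\gamma,\sigma'\gamma'$ gives a simple pairing containing $H$, from which the original pairing and the choice can be recovered. This proves the upper bound.

Conversely, take a uniform simple pairing containing $H$, and let $\gamma,\gamma'$ be the partners of $\sigma,\sigma'$, at nodes $z,z'$. The reverse replacement is simple if $x\not\sim y$, $z\ne z'$ and $z\not\sim z'$. Reveal the remaining pairs at $x$ and then at $z$. By the upper bound, with probability $1-O(r/n)$ none of them ends at $y$. Given this, $\gamma'$ avoids the closed neighborhood of $z$ with probability $1-O(r/n)$. Each pairing containing $\sigma\sigma'$ is produced at most $rn$ times, which proves the lower bound.
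\end{proof}

In particular, in any adaptive exposure covered by the lemma, the next partner lies in a given node set $X$ with probability at most $(1+o(1))|X|/n$. Counts of such events are dominated by binomial variables, to which we apply Chernoff's bound.

\begin{lemma}\label{lem:pattern}
Let $r\le n^{1/20}$. Let $F$ be a graph on $v$ nodes including $S$, with $e=O(\log n)$ edges, bounded degrees, and $O(1)$ nodes of degree other than two. The expected number of embeddings of $F$ in $G$ that fix $S$ pointwise is at most $r^{O(1)}d^en^{v-p-e}$. If $F$ has maximum degree at most three, it is at least $r^{-O(1)}d^en^{v-p-e}$.
\end{lemma}

\begin{proof}
There are $(1+o(1))n^{v-p}$ ways to place the nodes. Each of the $e+O(1)$ nodes of degree two has $rd$ choices of stubs. The other nodes together have at most $r^{O(1)}$ choices, and at least one if their degrees are at most three. By Lemma~\ref{lem:expose}, each resulting set of pairs is present with probability $(1+o(1))(rn)^{-e}$.
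\end{proof}

We will also use the following consequence of independence, valid for every event $\mathcal B$:
\begin{equation}\label{eq:two}
\max_\tau\PP(\Gamma_L=\tau)^2\ \le\ \Err_p(L)\ \le\ \PP(\mathcal B)^2+2\max_\tau\PP(\Gamma_L=\tau,\ \mathcal B^c).
\end{equation}

\section{Proof for The Power at All Degrees --- Theorem~\ref{thm:all}}\label{app:all}

We must show that, under \eqref{eq:depth}, the representation rarely equals a prescribed value or the representation of another node.

\textbf{Outline:}
\begin{itemize}
\item Step 1 finds a large tree-like part of the ball around a target node.
\item Step 2 places independent switchings on its boundary. It shows that no representation is likely if enough of them move a label that the network can read.
\item Steps 3, 4 and 5 supply these switchings for small, intermediate and large degrees.
\item Step 6 combines the bounds.
\end{itemize}

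For (a) and (b), put $S^+=S$ and fix $u\in S$. For (c), put $S=\{u\}$ and $S^+=\{u,v\}$. Nodes of $S^+$ are \emph{roots}, and the \emph{level} of a node is its distance to $S^+$. A \emph{descendant} of $x$ is a node reached from $x$ by a path, possibly trivial, along which the level increases. Let $Q_l$ be the set of nodes at distance $l$ from $S$. Set
\[
\kappa=\lfloor K\rfloor+1\le r,\qquad \eta=\min\{1/(7\kappa),\,2^{-p-2}\},\qquad \alpha=20(2K+1).
\]
Let $k\ge1$ be the least integer with $d^{2k+1}\ge Cn\ell$, so that $L\ge k+2$. The constant $C$ is chosen last.

\medskip\noindent\textbf{Step 1: Growth.}
In \emph{stage} $l\ge1$, reveal in a fixed order the partners of all free stubs at level $l-1$. Let $H_l$ consist of the pairs revealed in stages $1,\dots,l$. A step is a \emph{collision} if the partner belongs to a root or to a node already reached.

A node is \emph{private to} a root $s$ if it has exactly one shortest path from $S^+$ and this path starts at $s$. ``Private'' alone means private to $u$. The \emph{outgoing} stubs of such a node are those not on the edge to its parent. A root has $r$ of them and any other private node has $d$.

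For $i\ge m+2$, an \emph{$(m,i)$-frame} consists of:
\begin{itemize}
\item $M=\lceil\eta d^{m+1}\rceil$ disjoint \emph{branch pairs} $(c,c')$, each formed by two private nodes of level $m+1$ with a common parent;
\item for each branch pair, at least $d^{i-m-2}/2$ disjoint \emph{twin pairs} $(x,x')$ of private nodes of level $i-1$, descending from $c$ and $c'$ respectively.
\end{itemize}

\begin{lemma}\label{lem:growth}
Let $r\le n/\log n$, $J\ge1$ and $d^J=o(n)$. There is an event $\mathcal G$, determined by $H_J$ and of probability $1-o(n^{-K})$, on which:
\begin{itemize}
\item[(i)] for each root $s$ and each $l\le J$, at least $d^l/(2\kappa)$ nodes of level $l$ are private to $s$;
\item[(ii)] an $(m,i)$-frame exists whenever $m+2\le i\le J+1$ and $d^{m+1}\ge\log n$.
\end{itemize}
\end{lemma}

\begin{proof}
Stage $l$ has $O(d^l)$ steps, each a collision with conditional probability $O(d^l/n)$. Let $c_l$ count its collisions. Fix $\delta>0$ with $\kappa(1-2\delta)>K$, and call stage $l\le J$ \emph{early} if $d^l\le n^\delta$. The early stages contain $\kappa$ or more collisions with probability $O(n^{(2\delta-1)\kappa})=o(n^{-K})$. W.o.p.\ every other stage $l\le J$ has $c_l=O(d^{2l}/n+\log^2n)$. Let $\mathcal G$ be the event that these bounds hold and there are fewer than $\kappa$ early collisions. On $\mathcal G$, the sum of $c_l/d^l$ over the stages that are not early is $o(1)$.

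Write the number of level-$l$ nodes private to $s$ as $\pi_lrd^{l-1}$ for $l\ge1$, and put $\pi_0=1$. An outgoing stub at level $l-1$ leads to a node of level $l$ private to the same root, unless it lies on a collision edge or discovers a node later hit by a collision in that stage. So a collision spoils at most two stubs. In stage 1 it spoils at most one stub of $s$, because the graph is simple. Hence
\[
0\le\pi_0-\pi_1\le\frac{c_1}r,\qquad 0\le\pi_{l-1}-\pi_l\le\frac{2c_l}{rd^{l-1}}\le\frac{c_l}r\quad(l\ge2).
\]
Thus $\pi_J\ge1-(\kappa-1)/r-o(1)\ge1/(2\kappa)$, which gives (i).

Under the assumptions of (ii), the same inequalities give $\pi_m-\pi_{i-1}=o(1)$. The private nodes of level $m$ have $\pi_mrd^m$ outgoing stubs, each leading to at most $d^{i-m-2}$ private nodes of level $i-1$. Therefore all but $o(d^{m+1})$ of these stubs lead to at least half that many. By (i) and $\lfloor d/2\rfloor\ge d/3$, we can form $d^{m+1}/(6\kappa)$ disjoint pairs of these stubs, each pair at a common node. Discarding the pairs with an exceptional stub leaves at least $M$.
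\end{proof}

\noindent\textbf{Step 2: Anti-concentration.}
Each application specifies $m$, a depth $i\le L$, and a \emph{mark} $f:Q_i\to\{0,1\}$ that can be read from the unfolding of depth $L-i$ at a node. Consider the forest of paths $v_0\dots v_l$ with $l\le i$ and $v_a\in Q_a$ for all $a$. Mark each path of length $i$ by $f(v_i)$. The \emph{signature} $\Phi(S)$ is the isomorphism type of this marked rooted forest. It is a function of $\Gamma_L(S,G)$. Each private node occurs exactly once in the forest.

Choose a frame, if there is one, by a fixed rule depending only on $H_{i-1}$. For a twin pair $(x,x')$ and $a\in[d]$, the $a$-th outgoing stubs of $x$ and $x'$ form a \emph{coin}. Each branch pair thus has at least $d^{i-m-1}/2$ coins. The \emph{heads} of a coin are the nodes holding the partners of its two stubs. To \emph{flip} the coin is to exchange these partners. Each application declares some coins \emph{live}, subject to two conditions.
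\begin{itemize}
\item[(P1)] The heads of a live coin have level $i$, and each is adjacent to exactly one of its twins. Flipping it preserves the set of live coins.
\item[(P2)] The heads of a live coin have different marks, and flipping it preserves $f$. In the setting of (c), the flip also preserves $\Phi(\{v\})$.
\end{itemize}
By (P1), a flip gives a simple pairing and preserves $H_{i-1}$, the frame and $Q_0,\dots,Q_i$. Flips commute, so they partition the simple pairings into \emph{cubes}. On a cube, the states of the live coins are independent fair bits. Call a branch pair \emph{rich} if it has at least $b$ live coins, where $b$ is the constant in the next lemma.

\begin{lemma}\label{lem:cube}
There is $b=b(p,K)$ with the following property. On a cube that satisfies (P2) and has at least $M/4$ rich pairs, every value of $\Phi(S)$ has probability at most $p!\,r^{-\alpha d^m}$.
\end{lemma}

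\begin{proof}
For a forest node $c$ of depth $m+1$, let $Z(c)$ count the depth-$i$ nodes below it with mark $1$. The \emph{profile} of a depth-$m$ node is the multiset of the values $Z$ of its children. Flipping a live coin of $(c,c')$ moves one unit between $Z(c)$ and $Z(c')$ and changes no other value. So the profiles are independent.

There are at most $2d^m$ private nodes of level $m$, each the parent of at most $d$ branch pairs. Hence at least $\eta d^m/8$ of them have at least $\eta d/16$ rich pairs. Put $\beta=\lceil8(\alpha+3p)/\eta\rceil$. We claim that the profile of such a node takes each value with probability at most $r^{-\beta}$.

Let $g=4\beta+6$ and $b\ge g$. Condition on all coins except $g$ live ones in each rich pair of this node. The values of such a pair become $(a+Y,a'-Y)$, where $a,a'$ are fixed and $Y\sim\mathrm{Bin}(g,\frac12)$. At least $\eta d/(16g^2)$ pairs share the same $(a,a')$ modulo $g$. Condition on the other pairs too. For each remaining pair, the two residues modulo $g$ form an orbit of $z\mapsto a+a'-z$. There are at least $g/2$ orbits, they are disjoint, and each has probability at least $2^{-g}$. The profile determines how often each orbit occurs. These counts are multinomial, so by Stirling's formula each outcome has probability $O(d^{-(g/2-1)/2})=O(d^{-\beta-1})$.

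This proves the claim for $r$ above a constant $r_1$ that does not depend on $b$. For $r\le r_1$, leave only $b$ live coins of one rich pair unconditioned. A prescribed profile permits at most $r$ values of the resulting $\mathrm{Bin}(b,\frac12)$ variable. Its probability is at most $r/\sqrt b\le r^{-\beta}$ for large $b$.

The forest down to depth $m$ is constant on the cube and has at most $3pd^m$ non-root nodes. It therefore has at most $p!\,r^{3pd^m}$ isomorphisms onto the corresponding part of a prescribed marked forest. If $\Phi(S)$ is the prescribed type, one of these isomorphisms matches all profiles. A union bound gives probability at most $p!\,r^{3pd^m-\beta\eta d^m/8}\le p!\,r^{-\alpha d^m}$.
\end{proof}

In each range of $r$, we now choose $m$, $i$, $f$ and the live coins so that (P1) and (P2) hold and
\begin{equation}\label{eq:goal}
r^{-\alpha d^m}\le n^{-2K-1},\qquad \PP(\mathcal G,\ \text{fewer than $M/4$ rich pairs})=O(n^{-2K-1}).
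\end{equation}

\noindent\textbf{Step 3: Degrees $r\le n^{1/20}$.}
Put $R=k+1$ and take $J=R$ in Lemma~\ref{lem:growth}. Put $C_1=16(2K+1)/\eta$, and let $m$ be least with $d^m\ge C_1\ell$. Then
\begin{equation}\label{eq:scales}
Cd^2\ell\le d^{2R+1}/n<Cd^4\ell,\qquad C_1\log n\le d^{m+1}\le C_1d^2\ell.
\end{equation}
In particular $d^{R+1}=o(n)$ and $d^R\ge\sqrt n\ge\Delta^7$. The first half of \eqref{eq:goal} holds by the choice of $m$.

For later use in Appendix~\ref{app:sets}, we allow any $i$ with $\Delta^7\le d^i\le d^R$ and any root $t$. Let $W$ be the set of level-$R$ nodes private to $t$. A \emph{crossing} is an edge between two nodes of level $R$. A private node of level $i$ is \emph{clean} if it has $d^{R-i}$ private descendants of level $R$, called its \emph{tips}. Its descendants then form a complete $d$-ary tree in $H_R$, attached to the rest of $H_R$ by one edge.

Declare a coin live if both heads are clean, the tips of one head meet no crossing, and some tip of the other head has a neighbor in $W$. Flipping a live coin exchanges two pendant trees of $H_R$. It preserves levels, clean nodes and their tips, crossings and $W$. So (P1) holds.

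\begin{lemma}\label{lem:sparse}
If $C$ is large, the second half of \eqref{eq:goal} holds for every such $i$ and $t$.
\end{lemma}

\begin{proof}
The total number of crossings and of collisions in stages $1,\dots,R$ is dominated by a binomial variable of mean $O(d^{2R+1}/n)=o(\Delta^4)$. W.o.p.\ it is at most $\Delta^4$. If the revealed count ever exceeds $\Delta^4$ below, we stop and regard all remaining tests as successful.

Reveal $H_R$ and assume $\mathcal G$. Put $\rho=d^{2R+1-i}/n=o(1)$ and $N=\lceil8\kappa b/\rho\rceil$. By \eqref{eq:scales},
\[
d^{i-m-1}\ge\Delta^5,\qquad N\le(16\kappa bC_1/C)\,d^{i-m-1}.
\]
We test $N$ coins from each branch pair in turn. A test takes a coin whose heads are clean and whose tips still have all $d$ outgoing stubs free, and reveals the partners of these $2d^{R-i+1}$ stubs. A collision or crossing makes at most two coins unavailable. Hence, for large $C$, a coin is always available. All tests together involve at most $2MNd^{R-i}\le(32\kappa bC_1/C)d^R$ tips. So, for large $C$, at least $d^R/(4\kappa)$ nodes of $W$ always remain that are not tips in a past or current test and have $d$ free stubs.

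By Lemma~\ref{lem:expose}, each step lands in this part of $W$ with probability at least $d^R/(7\kappa n)$, and at level $R$ with probability $O(d^R/n)$. The test succeeds if exactly one step lands at level $R$ and that step lands in this part of $W$. The coin is then live. Given the past, success has probability at least
\[
(1-O(\rho))\cdot2d^{R-i+1}\cdot\frac{d^R}{7\kappa n}\ge\frac\rho{4\kappa}.
\]
Each branch pair therefore has at least $b$ successes with conditional probability at least $1/2$. Fewer than $M/4$ pairs do so with probability at most $e^{-M/16}\le n^{-2K-1}$.
\end{proof}

For the present theorem take $i=R$ and $t=u$. Let $f(y)=1$ if $y$ has a neighbor in $Q_R$. This can be read in one layer, and $L\ge R+1$. The only neighbor of a clean head below level $R$ is its parent, which lies in $Q_{R-1}$. Also $W\subseteq Q_R$. Hence the heads of a live coin have different marks. A flip preserves $Q_R$ and the edges inside it, and so preserves $f$. In setting (c), the twins are at distance at least $R$ from $v$ and the heads at distance at least $R+1$. The flip therefore preserves the induced ball of radius $R$ around $v$, and with it $\Phi(\{v\})$. This proves (P2).

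\medskip\noindent\textbf{Step 4: Degrees $n^{1/20}<r\le n/\log n$.}
Take $m=0$ and $i=k+1$. The first half of \eqref{eq:goal} holds by the choice of $\alpha$. Let $f(y)$ be the parity of the number of neighbors of $y$ in $Q_k$. Declare a coin live if its heads have level $k+1$, have different marks, and are each adjacent to exactly one of its twins.

For every node of level $k+1$, a flip preserves its mark and its number of edges to each twin pair. It therefore preserves the live coins. In setting (c), all four nodes involved are at distance more than $k$ from $v$, whereas $\Phi(\{v\})$ depends only on the edges meeting the ball of radius $k$ around $v$. Thus (P1) and (P2) hold.

We have $d^k=o(n)$. This is clear for $k=1$, and for $k\ge2$ the bound $d^{2k-1}<Cn\ell$ gives $d^k\le(Cn\ell)^{2/3}$. Take $J=k$, reveal $H_k$ and assume $\mathcal G$. Put $\rho=\min\{1,d^{k+1}/n\}$ and $N=\lceil C_2/\rho\rceil$, where $C_2=C_2(p,K)\ge1$ is fixed below. Then $N\le2C_2d^k/C$.

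We test $N$ coins from each branch pair, revealing at most $2r$ pairs per test. There are $MN=O(d+n/d^k)=O(n/\log n)$ tests. So Lemma~\ref{lem:expose} applies throughout, and w.o.p.\ each node receives only $O(r/\log n)$ of the revealed partners. We stop as in Lemma~\ref{lem:sparse} if this bound fails. For large $C$, the current branch pair always has a coin with both stubs free, and the private nodes of level $k$ retain at least $d^{k+1}/(3\kappa)$ free stubs.

To test such a coin at twins $x,x'$, first reveal its heads $y,y'$. With probability $1-o(1)$, they are distinct, have level $k+1$, were not heads in earlier tests, and were not previously known neighbors of $x$ or $x'$. Indeed, only $o(n)$ nodes are excluded. If this fails, abandon the test. Otherwise $y$ has $(1-o(1))r$ free stubs. Reveal all pairs at $y'$, which determines $f(y')$. Then reveal all but
\[
\nu=\lfloor\min\{r/2,\ n/d^k\}\rfloor
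\]
of the pairs at $y$. With probability $1-o(1)$, neither $xy'$ nor $x'y$ has appeared, and $y$ has $o(r)$ known neighbors in $Q_k$. The last assertion follows from Markov's inequality and $|Q_k|=o(n)$.

Now reveal the last $\nu$ partners. As long as at most one of them has landed in $Q_k$, the next lands in $Q_k$ with probability at most $3pd^k/n$, and in $Q_k\setminus\{x'\}$ with probability at least $d^k/(4\kappa n)$. Note that $\nu d^k/n=\Theta(\rho)$ and $\nu d^k/n\le1$. So with probability $\Omega(1)$ none lands in $Q_k$, and with probability $\Omega(\rho)$ exactly one does and it avoids $x'$. One of these two outcomes gives $f(y)\ne f(y')$ and makes the coin live.

A test thus succeeds with conditional probability at least $c\rho$, where $c\in(0,1)$ depends only on $p$ and $K$. With $C_2=2b/c$, each branch pair has at least $b$ successes with conditional probability at least $1/2$. Since $e^{-M/16}=n^{-\omega(1)}$, we obtain \eqref{eq:goal}.

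\medskip\noindent\textbf{Step 5: Degrees $n/\log n<r\le n/2$.}
Here $k=1$. We keep $m$, $i$, $f$ and the definition of live coins from Step 4, and let $\mathcal G$ be the whole space.

Fix a set $X$ of $O(1)$ nodes and two further nodes $z,z'$. Their \emph{pool} consists of the nodes outside $X\cup\{z,z'\}$ adjacent to exactly one of $z,z'$. Condition on the pool and on all edges except those joining it to $\{z,z'\}$. The neighbors of $z$ in the pool form a uniform subset of a fixed size, which is within $|X|$ of half the pool. Hoeffding's inequality for sampling without replacement gives:
\begin{itemize}
\item[($*$)] If a subset $Y$ of the pool is determined by the conditioning, then w.o.p.\ $z$ has $|Y|/2+O(n^{2/3})$ neighbors in $Y$.
\end{itemize}
Let $U$ be the set of nodes outside $X$ with a prescribed adjacency pattern to $X$. By ($*$), w.o.p.\ any two nodes outside $X$ have the same number of neighbors in $U$ up to $O(n^{2/3})$. Summing over all nodes shows that this number is $\lambda|U|+O(n^{2/3})$, where $\lambda=r/n$. By induction on $|X|$ and a union bound, w.o.p.\ every pattern of $a$ adjacencies and $a'$ non-adjacencies to $O(1)$ nodes is realized by
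\begin{equation}\label{eq:venn}
n\lambda^a(1-\lambda)^{a'}+O(n^{2/3})
\end{equation}
nodes. In particular, $u$ has at least $(1-o(1))2^{-p}r$ private neighbors, so a frame exists.

Next take distinct $x,x'\notin S^+$, put $X=S^+\cup\{x,x'\}$, and fix $z,z'\notin X$. The conditioning above determines $Q_1$. Suppose that $z\in Q_1$ and $z'\notin Q_1$. Let $Y$ consist of the pool nodes adjacent to $x$ and to no other node of $X$. By \eqref{eq:venn}, w.o.p.\ $|Y|\ge n/(\log n)^{O(1)}$. For $y\in Y$, the parity of its number of neighbors in $Q_1$ is a fixed bit plus the indicator of $y\sim z$. Applying ($*$) to the two classes defined by that bit shows that each parity occurs on at least $|Y|/3$ nodes.

A union bound over $x,x',z,z'$ now shows that w.o.p.\ each twin has, for each mark, at least $n/(\log n)^{O(1)}$ neighbors of level 2 that carry this mark and are not adjacent to the other twin. Given $G$ and $H_1$, the outgoing stubs of the twins are assigned to their edges uniformly and independently. The number of live coins of a twin pair is thus at least a hypergeometric variable of mean $n/(\log n)^{O(1)}$. So w.o.p.\ all branch pairs are rich, which gives \eqref{eq:goal}.

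\medskip\noindent\textbf{Step 6: Conclusion.}
The number of rich pairs is constant on each cube. Lemma~\ref{lem:cube} and \eqref{eq:goal} therefore give
\[
\max_\tau\PP(\Gamma_L(S,G)=\tau,\ \mathcal G)=O(n^{-2K-1}).
\]
Since $\PP(\mathcal G^c)=o(n^{-K})$, this proves (b), and \eqref{eq:two} with $\mathcal B=\mathcal G^c$ proves (a). For (c), the signature $\Phi(\{v\})$ is constant on each cube by (P2). We apply Lemma~\ref{lem:cube} to that value and conclude in the same way. \qed

\section{Proof for The Power on Node Sets --- Theorem~\ref{thm:sets}}\label{app:sets}

We must show that $\Err_p(L)\le\Delta^{O(1)}d^{-2qL}$ when $p\ge2$ and $d^{2qL}\le n^{1+1/q}$.

\textbf{Outline:} Step 1 shows that one distant pair of targets makes every representation unlikely. Step 2 bounds the probability that there is no distant pair. Step 3 combines the two.

Let $i$ be least with $d^i\ge\Delta^7$. If $r>n^{1/20}$ or $L\le i$, the claimed bound exceeds one for large $C'$. So assume $r\le n^{1/20}$ and $L>i$. We use Step 3 of Appendix~\ref{app:all} with $K=2$, $S^+=S$ and this $i$. Since $d^L\le n^{3/8}$, we have $L\le R$. Write $H=H_R$, let $\dist_H$ be distance in $H$, and put
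\[
j=2R+1-L,\qquad D=j-L+2i,\qquad \theta=d^D/n.
\]
By \eqref{eq:scales}, $\theta\le\Delta^{20}d^{-2L}$.

\medskip\noindent\textbf{Step 1: One distant pair suffices.}
Fix distinct $u,t\in S$ and let $\mathcal E$ be the event $\dist_H(u,t)>D$. Flips only exchange pendant trees of $H$, so $\mathcal E$ is a union of cubes. Let $\mu_a(x)$ be the number of $s\in S$ with $\dist(x,s)\le a$. For $y\in Q_i$, set
\[
f(y)=1\quad\Longleftrightarrow\quad \mu_j(x)>\mu_{j-L+i}(y)\ \text{ for some descendant $x\in Q_L$ of $y$}.
\]
This can be read from the unfolding of depth $L-i$ at $y$. We check (P2) on $\mathcal E$.

An edge outside $H$ has both ends at level at least $R$. A path from $y\in Q_i$ to $S$ that uses such an edge has length at least $2R+1-i>j-L+i$. So $\mu_{j-L+i}(y)$ can be computed in $H$. A path from $x\in Q_L$ to $S$ that uses such an edge has length at least $j$. Examining the case of equality gives, for $s\in S$,
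\begin{equation}\label{eq:short}
\dist(x,s)\le j\iff
\begin{array}{l}\dist_H(x,s)\le j,\ \text{or a crossing joins a descendant of $x$}\\ \text{to a node at distance $R$ from $s$.}\end{array}
\end{equation}

Let $y$ be clean and let $x\in Q_L$ descend from it. Then $\dist_H(x,s)=L-i+\dist_H(y,s)$ for all $s\in S$. If the tips of $y$ meet no crossing, \eqref{eq:short} therefore gives $f(y)=0$. On $\mathcal E$ we also have
\[
\dist_H(x,t)\ge L-i+\dist_H(u,t)-i>j.
\]
So if a tip of $y$ has a neighbor in $W$, then $t$ is counted in $\mu_j(x)$ for the level-$L$ ancestor $x$ of that tip, but not in $\mu_{j-L+i}(y)$. This gives $f(y)=1$. Thus the heads of a live coin have different marks, and each keeps its mark after the flip.

Any other node of $Q_i$ has all its descendants up to level $R$ outside the two exchanged trees. The flip preserves these descendants and their $H$-distances to $S$. It also preserves the crossings and, for each node of level $R$, the set of roots at distance $R$ from it. By \eqref{eq:short}, the marks of these other nodes are preserved too. This proves (P2).

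Lemmas~\ref{lem:growth}, \ref{lem:cube} and~\ref{lem:sparse} now give $\max_\tau\PP(\Gamma_L=\tau,\mathcal E)=O(n^{-2})$. Let $\mathcal B$ be the event that all pairs in $S$ are within distance $D$ in $G$. Since $\dist_H\ge\dist$, summing over $u,t$ yields
\begin{equation}\label{eq:far}
\max_\tau\PP(\Gamma_L=\tau,\ \mathcal B^c)=O(n^{-2}).
\end{equation}

\noindent\textbf{Step 2: The targets are rarely all close.}

\begin{lemma}\label{lem:close}
$\PP(\mathcal B)\le\Delta^{O(1)}\big(\theta^2n^{-1}+\theta^{3/2}n^{-1/2}+\theta^{q/2}\big)$.
\end{lemma}

\begin{proof}
Make shortest paths unique by an arbitrarily small generic perturbation of the edge lengths. On $\mathcal B$, this selects a path $P_{st}$ with at most $D$ edges for each pair in $S$. Any two of these paths are disjoint or meet in a single subpath. Each graph $F$ considered below, with unused targets added as isolated nodes, satisfies the assumptions of Lemma~\ref{lem:pattern} and has one of $(\log n)^{O(1)}$ isomorphism types. We apply that lemma and a union bound in three cases.

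\emph{Case 1: two paths with four distinct ends meet.} Their union is a tree with at most $2D$ edges containing at least four targets. So $v-p-e\le-3$, and this case has probability at most $\Delta^{O(1)}d^{2D}n^{-3}=\Delta^{O(1)}\theta^2n^{-1}$.

\emph{Case 2: the three paths among some three targets share a node.} The paths from that node to the three targets form a tree with at most $3D/2$ edges. So $v-p-e\le-2$, and this case has probability at most $\Delta^{O(1)}\theta^{3/2}n^{-1/2}$.

\emph{Case 3: neither occurs.} We claim that each $P_{st}$ has an edge on no other selected path. Another path meeting $P_{st}$ is either some $P_{sa}$, which shares an initial segment with it, or some $P_{ta'}$, which shares a final segment. If such segments covered $P_{st}$, some $P_{sa}$ and $P_{ta'}$ would meet at a node of $P_{st}$. That is Case 1 if $a\ne a'$ and Case 2 if $a=a'$, so the claim holds.

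Now add the paths one at a time to the edgeless graph on $S$. Each has a new edge and has both ends already present, so it increases $e-v$ by at least one. The union has $v-p-e\le-q/2$ and $e\le qD/2$. This case has probability at most $\Delta^{O(1)}\theta^{q/2}$.
\end{proof}

\noindent\textbf{Step 3: Conclusion.}
The assumption $d^{2qL}\le n^{1+1/q}$ implies $d^{qL}\le n$ and $d^{(2q-6)L}\le n$. Together with $\theta\le\Delta^{20}d^{-2L}$, these bound each term of Lemma~\ref{lem:close} by $\Delta^{O(1)}d^{-qL}$. By \eqref{eq:two} and \eqref{eq:far},
\[
\Err_p(L)\le\Delta^{O(1)}d^{-2qL}+O(n^{-2})\le\Delta^{O(1)}d^{-2qL}.\qquad\qed
\]

\section{Proof for The Limitation --- Theorem~\ref{thm:lower} and Corollary~\ref{cor:depth}}

By \eqref{eq:two}, it suffices in each part to exhibit one sufficiently likely representation.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
For $L\le1$, all nodes of all $r$-regular graphs have the same representation. For $L\ge2$ we have $d^L\le(n\log n)^{2/3}$, so Lemma~\ref{lem:expose} applies to the first $L$ stages from $u$. The induced ball of radius $L-1$ is a tree if stages $1,\dots,L-1$ have no collision and no step of stage $L$ lands at level $L-1$. There are $O(d^L)$ steps, each violating its condition with conditional probability $O(d^{L-1}/n)=o(1)$. So the ball is a tree with probability at least $\exp(-O(d^{2L-1}/n))$. In that case $\Gamma_L$ equals its value on the infinite $r$-regular tree.
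\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $D$ now be the largest integer with $d^{D+2L}\le n/\log^3n$. Since $d^{2L}\le n^{3/4}$ and $r\le n^{1/(20p)}$, we have $D\ge4p$.

Build a graph $F$ as follows. For each $s\in S$, take a path on $p-1$ nodes starting at $s$, and index its nodes by $S\setminus\{s\}$. For each pair $s,t$, join node $t$ of the path of $s$ to node $s$ of the path of $t$ by a new path of length $D-2p$. Then $F$ has maximum degree at most three, $e=qD/2-O(1)$ and $v-p-e=-q/2$. Any two targets are within distance $D$, and every edge lies on a path of length at most $D$ between targets. By Lemma~\ref{lem:pattern}, the expected number of embeddings of $F$ fixing $S$ is at least
\[
r^{-O(1)}(d^D/n)^{q/2}\ge\Delta^{-O(1)}d^{-qL}.
\]

Call an embedding \emph{isolated} if every non-backtracking walk of length at most $D+2L$ from $S$ to $S$ uses only edges of its image. Condition on the pairs of stubs forming an embedding. A violating walk leaves the image and runs through new nodes until it first returns to the image or repeats a node. By Lemma~\ref{lem:expose}, the expected number of such segments with $l$ edges is $O(d^l\log^2n/n)$. The sum over $l\le D+2L$ is $o(1)$. So the embedding is isolated with conditional probability $1-o(1)$.

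If one embedding is isolated, all embeddings have the same image. There are then only $O(1)$ of them, because $F$ has $O(1)$ automorphisms fixing $S$. Hence an isolated embedding exists with probability at least $\Delta^{-O(1)}d^{-qL}$.

It remains to show that this event determines $\Gamma_L$. Attach infinite trees to $F$ to obtain an $r$-regular graph $F^+$. An isolated embedding extends to a map $\phi:F^+\to G$ that is bijective on each neighborhood. Let $s,t\in S$, and let $x$ be within distance $L$ of $s$ in $F^+$. Then
\[
\dist_G(\phi(x),t)\le\dist_{F^+}(x,t)\le L+D.
\]
Lift a shortest path from $\phi(x)$ to $t$, starting at $x$, and call its end $t^*$. A shortest path from $s$ to $t^*$ in $F^+$ has length at most $D+2L$ and projects to a non-backtracking walk from $s$ to $t$. By isolation it lies in $F$, so $t^*=t$. Therefore $\dist_G(\phi(x),t)=\dist_{F^+}(x,t)$. The map $\phi$ thus identifies the labeled unfoldings, and $\Gamma_L(S,G)=\Gamma_L(S,F^+)$.
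\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
By Lemma~\ref{lem:expose}, the component of $u$ is a complete graph on four nodes with probability $\binom{n-1}3\Theta(n^{-6})=\Theta(n^{-3})$. This event determines $\Gamma_L$ for every $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
For $L<L_0$, Theorem~\ref{thm:lower}(a) gives $\Err_1(L)\ge n^{-1/2}$. So $L_1^*\ge L_0$. Theorem~\ref{thm:all} with $K=1$ gives $L_1^*\le L_0+O(1)$. If $\log r\ge2C_0C$, then $L_0+1$ already satisfies \eqref{eq:depth}.

Let $p\ge2$ and fix a small constant $c=c(p)>0$. If $r>n^c$, then $L_p^*=O(1)$ by Theorem~\ref{thm:all}, as the formula asserts. If $r\le n^c$, the least $L$ with $d^{2qL}\ge\Delta^{C'}n\log n$ lies in the range of Theorem~\ref{thm:sets}, so $\Err_p(L)\le\delta_n$. By Theorem~\ref{thm:lower}(b), every $L$ with $d^{2qL}<n\Delta^{-C''}$ has $\Err_p(L)>1/n$. Hence $2qL_p^*\log d=\log n+O(\log\Delta)$, which is the stated formula.
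\end{proof}

\end{document}
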